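# Sparse Batch Reinforcement Learning Does Not Need Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation and policy optimization from batch data in a linear MDP whose transitions depend on $s$ out of $d$ features. Known efficient methods reach error $N^{-1/2}$ from $N$ samples only under an eigenvalue condition on the data. Methods that drop this condition search over supports or converge at a slower rate. We show that, for fixed sparsity, neither price has to be paid. For every $s$ and every $\varepsilon>0$, we give an algorithm whose running time is a polynomial of degree independent of $s$ and $\varepsilon$. It competes with every policy whose occupancy measure has $\chi^2$-divergence at most $C-1$ from the data, with error $\tilde O(d^{\varepsilon}\sqrt{C/N})$. The feature covariance is arbitrary and may be singular. The same bound holds for off-policy evaluation, and its dependence on $C$ and $N$ is optimal up to logarithms. The proof reduces batch reinforcement learning under partial coverage to ordinary regression, and solves the regression problem by selecting subspaces instead of coordinates.

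## 1 Introduction

In batch reinforcement learning (RL), a learner must evaluate or improve a policy from a fixed set of transitions. With $d$ linear features this generally takes a number of samples that is at least linear in $d$. Hao, Duan, Lattimore, Szepesvári and Wang (2020) showed that far fewer suffice when only $s\ll d$ features drive the transitions. Their Lasso-based methods have error of order $s/(C_{\min}\sqrt N)$, where $C_{\min}$ is a restricted eigenvalue of the data covariance. They read their upper and lower bounds as evidence that sparse batch learning needs well-conditioned data.

A restricted eigenvalue combines two requirements. One is *coverage*: the data must be informative about the policy of interest. The other is *weak collinearity*: no relevant feature may be close to a short combination of other features. Coverage cannot be avoided. Collinearity is typical of large feature sets, and a single duplicated feature already gives $C_{\min}=0$.

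Statistically, collinearity is harmless, since one can search over all $\binom ds$ supports. The question is whether a learner that cannot afford this search can still attain the rate $N^{-1/2}$ from coverage of a single policy. We show that it can, up to a factor $d^{\varepsilon}$.

### 1.1 Contributions

Let $C(\pi)$ be one plus the $\chi^2$-divergence of the occupancy measure of $\pi$ from the data distribution. Let $B$ be the $\ell_1$ normalization constant of the model, and let $\iota$ be a logarithm of the problem size. Our main result (Corollary 5) is an algorithm whose output $\hat\pi$ satisfies

$$
v^{\pi}-\mathbb E\,v^{\hat\pi}\;\le\;\frac{c\,B^2\,d^{\varepsilon}\,\iota^{c}}{(1-\gamma)^2}\sqrt{\frac{C}{N}}
\qquad\text{for every }\pi\text{ with }C(\pi)\le C,
\tag{1}
$$

where $c=c(s,\varepsilon)$. It uses $c\,\iota^c(dN|\mathcal A|)^{O(1)}$ operations, and the exponent $O(1)$ is an absolute constant. It needs no eigenvalue condition, no minimal signal strength, no knowledge of the behavior policy and no model of density ratios. The same bound holds for evaluating a given policy.

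Two results combine to give (1).

First, we reduce both batch problems to in-sample regression (Theorems 3 and 4). The reduction accepts any regression routine and needs no confidence sets from it. With the Lasso, it already gives an algorithm that is polynomial in all parameters, with error $\tilde O(\sqrt C\,N^{-1/4})$ and only logarithmic dependence on $d$.

Second, we prove a structure theorem for arbitrary collinear features (Theorem 1). One can efficiently list about $d^2$ subspaces of dimension about $d^{\varepsilon}$ so that every $s$-sparse combination of the features splits, with little cancellation, among at most $2^s$ of them. Greedy selection over these subspaces has squared error $\tilde O(d^\varepsilon/N)$ on every design.

The result has limits. The constant $c(s,\varepsilon)$ grows very quickly with $s$, so (1) is a statement about fixed sparsity. It is most informative when $d$ is polynomial in $N$, of any degree. For growing $s$ or exponentially large $d$, our efficient guarantee is the $N^{-1/4}$ bound.

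### 1.2 Related work

**Batch RL under partial coverage.** Pessimistic methods compete with any covered policy (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Zanette et al., 2021). Their efficient linear versions need a number of samples polynomial in $d$. Our reduction uses the Lagrangian of the linear programming formulation of an MDP, as do Nachum et al. (2019), Zhan et al. (2022), Gabbianelli et al. (2024) and Hong and Tewari (2024). We obtain the dual weights from a black-box regression, and we extract the policy in a second pass with the weights frozen.

**Sparse learning in RL.** The model is due to Hao et al. (2020). The closest later work is Tran et al. (2026), who obtain the rate $N^{-1/4}$ under single-policy coverage. Their critic solves an $\ell_0$-constrained program, and they leave an efficient implementation open. Their coverage condition compares covariances on sparse vectors and is not comparable to ours, although a bounded density ratio implies both. Golowich et al. (2024) learn sparse linear MDPs efficiently without condition numbers, but with online interaction. We use their type of $\ell_1$ normalization.

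**Sparse linear regression.** The Lasso has squared error of order $1/N$ under a restricted eigenvalue condition (Bickel et al., 2009), and $1/\sqrt N$ without one. Zhang et al. (2014) show that dependence on the eigenvalue is computationally necessary for estimators with sparse output. Our estimator does not have sparse output. The known evidence against such estimators concerns the dependence on $s$ (Buhai et al., 2024; Kelner et al., 2024). Chandrasekaran et al. (2025) handle arbitrary designs when the support is random.

The idea of replacing the features by a better dictionary comes from Kelner et al. (2023). For arbitrary covariance they obtain dictionaries of size about $d^{s-1/2}$, and they ask how small a dictionary can be. Theorem 1 removes $s$ from the exponent, at the cost of a factor $d^\varepsilon$ and a polylogarithmic dependence on the precision. One step in its proof adapts the random-walk argument of Arora, Barak and Steurer (2015), together with the local-to-global view of correlation in Barak, Raghavendra and Steurer (2011).

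## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max(x,0)$, and $\mu[f]$ for the mean of $f$ under $\mu$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. For $y\in\mathbb R^N$, let $\|y\|_N^2=N^{-1}\sum_n y_n^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The letter $c$ denotes a constant that depends only on $(s,\varepsilon)$ and may change between occurrences. Running times count exact real operations, with an eigendecomposition charged at cubic cost.

### 2.1 Problem definition

Consider a finite discounted MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with a known reward $r\in[0,1]$ and an initial distribution $\xi_0$ that can be sampled. For a stationary policy $\pi$, let $V^\pi$ be its value function and $v^\pi=\xi_0[V^\pi]$. Its occupancy measure is

$$
\mu^\pi(x,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(x_h=x,\,a_h=a).
$$

We write $z=(x,a)$ and $PV(z)=\sum_{x'}P(x'|z)V(x')$. For a function $f$ of $(x,a)$, let $f^\pi(x)=\sum_a\pi(a|x)f(x,a)$.

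In *off-policy evaluation* the learner estimates $v^\pi$ for a given $\pi$. In *batch policy optimization* it returns a policy of large value.

### 2.2 Sparse linear Markov decision process

The learner knows a feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ with $d\ge2$. After adding one coordinate if necessary, we may assume $\phi_1=r$.

**Assumption 1 (Sparse transitions).** There are an unknown set $\mathcal K\subseteq[d]$ with $|\mathcal K|\le s$ and an unknown $\psi:\mathcal X\to\mathbb R^d$, supported on $\mathcal K$, such that $P(x'|z)=\phi(z)^\top\psi(x')$. For a known $B$ and every $V$, the vector $w(V)=\sum_{x'}\psi(x')V(x')$ satisfies $\|w(V)\|_1\le B\|V\|_\infty$.

Thus $PV=\phi^\top w(V)$, and taking $V\equiv1$ shows $B\ge1$. The constant $B$ involves neither the data nor the irrelevant features. If each nonzero $\psi_k$ is a probability distribution, as in latent-state models, then $B=s$ works. A positive restricted eigenvalue also bounds it, since $B=\sqrt{s/C_{\min}}$ works.

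**Assumption 2 (Data).** The dataset consists of $N\ge16$ independent pairs $(z_n,x_n')$, where $z_n\sim\mu$ for an unknown $\mu$ and $x_n'\sim P(\cdot|z_n)$.

Given independent and identically distributed episodes, one may take one uniformly chosen transition from each.

**Definition 1 (Coverage).** Let $C(\pi)=\sum_z\mu^\pi(z)^2/\mu(z)\in[1,\infty]$, with the convention $0/0=0$.

This is at most the usual single-policy concentrability coefficient $\|\mu^\pi/\mu\|_\infty$. Throughout, we set

$$
b=\frac{B}{1-\gamma},\qquad \Theta=\{\theta:\|\theta\|_1\le b\},\qquad Q_\theta=\phi^\top\theta,\qquad \iota=\log(2dN|\mathcal A|B).
$$

For every policy $\pi$, the vector $\theta^\pi=e_1+\gamma w(V^\pi)$ lies in $\Theta$, and $Q_{\theta^\pi}$ is the action-value function of $\pi$.

## 3 Conditioning-Free Off-Policy Policy Evaluation

### 3.1 Greedy subspace selection

Collinearity defeats coordinate selection through cancellation. A sparse combination of features can be much shorter than its terms, and then no single feature correlates with it. The following theorem removes this cancellation.

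**Theorem 1 (Dictionary of subspaces).** *Fix $s\ge1$ and $\varepsilon\in(0,1)$. Given any $a_1,\dots,a_d\in\mathbb R^N$ and $\delta\in(0,1/2]$, a deterministic procedure computes a family $\mathcal D$ of subspaces in $c\log^c(d/\delta)\,(dN)^{O(1)}$ operations, with the following properties.*

1. *There are at most $c\,d^2\log^c(d/\delta)$ subspaces, each of dimension at most $c\,d^\varepsilon\log^c(d/\delta)$.*
2. *Let $h=h_1+\dots+h_s$, where each $h_i$ is a multiple of one of the $a_j$. Then $h$ is a sum of at most $2^s$ vectors, each lying in a member of $\mathcal D$ and having norm at most $2\max\{\|h\|,\ \delta\max_i\|h_i\|\}$.*

From now on, $a_j=(\phi_j(z_n))_{n\le N}$ is the $j$th column of the design matrix $A$.

> **Algorithm 1: Greedy subspace selection**
>
> **Input:** $A$ and $y\in\mathbb R^N$. Set $\delta=1/(2BN)$ and $U=\{0\}$.
>
> Repeat $k_*=\lceil 4^{s+2}\log(1/\delta^2)\rceil$ times:
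> 1. Compute the family $\mathcal D$ of Theorem 1 for the vectors $(I-\Pi_U)a_j$, $j\in[d]$.
> 2. Choose $W\in\mathcal D$ maximizing $\|\Pi_W(I-\Pi_U)y\|$, and replace $U$ by $U+W$.
>
> **Output:** $\hat y=\Pi_Uy$.

### 3.2 Regression-weighted evaluation

To treat both tasks together, let $\pi_\theta$ denote the target policy when evaluating, and a greedy policy for $Q_\theta$ when optimizing. Put $V_\theta=Q_\theta^{\pi_\theta}$.

The next algorithm weights each sample by the positive part of its estimated Bellman residual. It then moves $\theta$ to lower the initial value plus the weighted residual. A regression routine is any deterministic map $(A,y)\mapsto\hat y\in\mathbb R^N$.

> **Algorithm 2: Regression-weighted evaluation**
>
> **Input:** the data, a regression routine and $\lambda>0$. Set $T=\lfloor N/16\rfloor$, $\eta=\lambda/32$ and $\theta_1=0$.
>
> Toss independent fair coins $\zeta_n\in\{0,1\}$ and let $I_1=\{n:\zeta_n=0\}$. If $|I_1|<N/4$, return $0$.
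>
> For $t=1,\dots,T$, with $\pi_t=\pi_{\theta_t}$:
> 1. Apply the routine to $y^{\theta_t}$, where $y^\theta_n=2\zeta_nV_\theta(x_n')$ for $n\in[N]$, to get $\hat y^{\theta_t}$.
> 2. Set $\omega_t(n)=\lambda^{-1}\big[r(z_n)+\gamma\hat y^{\theta_t}_n-Q_{\theta_t}(z_n)\big]_+$ for all $n$.
> 3. Draw $n_t$ uniformly from $I_t$, let $I_{t+1}=I_t\setminus\{n_t\}$, and draw $\tilde x_t\sim\xi_0$. Set
> $$g_t=(1-\gamma)\phi^{\pi_t}(\tilde x_t)+\omega_t(n_t)\big(\gamma\phi^{\pi_t}(x'_{n_t})-\phi(z_{n_t})\big).$$
> 4. Let $\theta_{t+1}$ be the mean of the $2d$ vertices $u$ of $\Theta$ under weights proportional to $\exp\big(-\eta b^{-2}\sum_{\tau\le t}\langle g_\tau,u\rangle\big)$.
>
> **Output:** $\hat v=\frac1{(1-\gamma)T}\sum_{t\le T}\big(\omega_t(n_t)\,r(z_{n_t})+\langle g_t,\theta_t\rangle\big)$.

The regression sees all $N$ feature vectors but no next state with an index in $I_1$. It therefore never has to predict out of sample, and step 3 always uses a fresh transition.

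## 4 Performance Bounds for Off-Policy Evaluation

All proofs are in the appendix.

### 4.1 Finite-sample error bound of Algorithm 1

The regression routine affects our guarantees only through

$$
\mathcal R=\mathbb E\sup_{\theta\in\Theta}\frac1N\sum_{n=1}^N\big(\hat y^\theta_n-PV_\theta(z_n)\big)^2 .
$$

**Lemma 2 (Regression error).** *Under Assumptions 1 and 2, the following bounds hold for either definition of $V_\theta$.*

1. *Algorithm 1 has $\mathcal R\le c\,b^2d^\varepsilon\iota^c/N$.*
2. *The constrained Lasso, that is, least squares over $\|w\|_1\le Bb$, has $\mathcal R\lesssim Bb^2\iota^2/\sqrt N$.*
3. *Best subset selection has $\mathcal R\lesssim b^2(s\iota+\iota^4)/N$.*

### 4.2 Finite-sample error bound of Algorithm 2

Let $\sigma^2=B^2b^2\log(2d)/N$ and

$$
\mathcal E(\pi)=\lambda\,C(\pi)+\frac{\mathcal R+\sigma^2}{\lambda}.
$$

**Theorem 3 (Evaluation reduces to regression).** *Under Assumptions 1 and 2, for any regression routine and any $\lambda>0$, Algorithm 2 satisfies*

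$$
\mathbb E\,|\hat v-v^\pi|\lesssim\frac{\mathcal E(\pi)}{1-\gamma}.
$$

## 5 Conditioning-Free Batch Policy Optimization

With greedy policies, the averaged weights of Algorithm 2 describe a good policy. The greedy policies themselves need not be good, because each is paired with different weights. We therefore freeze the weights and run the updates a second time.

> **Algorithm 3: Regression-weighted policy optimization**
> 1. Run Algorithm 2 with $\pi_\theta$ greedy. If $|I_1|<N/4$, return any policy. Otherwise let $\bar\omega=T^{-1}\sum_{t\le T}\omega_t$.
> 2. Discard the past gradients and set $\theta_{T+1}=0$. For $t=T+1,\dots,2T$, perform steps 3 and 4 of Algorithm 2 with $\omega_t=\bar\omega$.
>
> **Output:** the stationary policy $\hat\pi(\cdot|x)=T^{-1}\sum_{t=T+1}^{2T}\pi_{\theta_t}(\cdot|x)$.

**Theorem 4 (Optimization reduces to regression).** *Under Assumptions 1 and 2, for any regression routine, any $\lambda>0$ and every stationary policy $\pi$, Algorithm 3 satisfies*

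$$
v^\pi-\mathbb E\,v^{\hat\pi}\lesssim\frac{\mathcal E(\pi)}{1-\gamma}.
$$

Let $\bar{\mathcal R}$ be the relevant bound from Lemma 2. Substituting $\lambda=\sqrt{(\bar{\mathcal R}+\sigma^2)/C}$ into Theorems 3 and 4 gives the main result.

**Corollary 5 (Rates without an eigenvalue condition).** *Suppose Assumptions 1 and 2 hold and $C(\pi)\le C$. Up to an absolute constant, both $\mathbb E|\hat v-v^\pi|$ and $v^\pi-\mathbb Ev^{\hat\pi}$ are at most $(1-\gamma)^{-2}$ times the error below.*

| Regression routine | Error | Total running time |
|---|---|---|
| Algorithm 1 | $c\,B^2d^{\varepsilon}\iota^c\sqrt{C/N}$ | $c\,\iota^c(dN\lvert\mathcal A\rvert)^{O(1)}$ |
| Constrained Lasso | $B^2\iota\sqrt C\,N^{-1/4}$ | polynomial, independent of $s$ |
| Best subset | $B(B+\sqrt s)\,\iota^2\sqrt{C/N}$ | $d^{s}(dN\lvert\mathcal A\rvert)^{O(1)}$ |

**Remark.** If no bound on the coverage is known, take $\lambda=\sqrt{\bar{\mathcal R}+\sigma^2}$. The table then holds for every policy, with $C(\pi)$ in place of $\sqrt C$.

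A standard two-point argument shows that the factor $\sqrt{C/N}$ cannot be improved, whatever the computational budget.

**Proposition 6 (Minimax lower bound).** *Let $N\ge C\ge4$. For every algorithm there is an instance with $s=d=B=4$, $\gamma=1/2$ and $\sup_\pi C(\pi)\le C$ on which its expected suboptimality is at least $\frac1{16}\sqrt{C/N}$. The same holds for the expected evaluation error.*

## 6 Conclusion

For fixed sparsity, coverage of one policy is enough for efficient batch RL at a nearly parametric rate. Collinearity among the features costs at most a factor $d^\varepsilon$ and logarithms. It remains open whether $d^\varepsilon$ can be replaced by a power of $\log d$, and how the cost must grow with $s$. By Theorems 3 and 4, any improvement in $\mathcal R$ carries over directly to batch RL.

## References

- S. Arora, B. Barak, D. Steurer (2015). Subexponential algorithms for unique games and related problems. *J. ACM*.
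- B. Barak, P. Raghavendra, D. Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- P. Bickel, Y. Ritov, A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*
- R.-D. Buhai, J. Ding, S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*.
- G. Chandrasekaran, R. Meka, K. Stavropoulos (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
- G. Gabbianelli, G. Neu, N. Okolo, M. Papini (2024). Offline primal-dual reinforcement learning for linear MDPs. *AISTATS*.
- N. Golowich, A. Moitra, D. Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
- B. Hao, Y. Duan, T. Lattimore, C. Szepesvári, M. Wang (2020). Sparse feature selection makes batch reinforcement learning more sample efficient. arXiv:2011.04019.
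- K. Hong, A. Tewari (2024). A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. *ICML*.
- Y. Jin, Z. Yang, Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- J. Kelner, F. Koehler, R. Meka, D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
- J. Kelner, F. Koehler, R. Meka, D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
- O. Nachum, Y. Chow, B. Dai, L. Li (2019). DualDICE. *NeurIPS*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- N. P. Tran, A. Nika, G. Radanovic, L. Tran-Thanh, D. Mandal (2026). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
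- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- A. Zanette, M. Wainwright, E. Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.
- Y. Zhang, M. Wainwright, M. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

---

# Appendix

Appendix A proves Theorem 1, Appendix B proves Lemma 2, Appendix C proves Theorems 3 and 4, and Appendix D proves Proposition 6.

## A Proof of Theorem 1: dictionary of subspaces

If the terms of a sum cancel, then two of them are correlated. We move their common part into a low-dimensional subspace attached to both, and repeat. A part can move only to a strictly larger subset of $[s]$, so the subspaces form a hierarchy of depth $s$. Section A.1 finds the shared subspaces, Section A.2 shows that few moves suffice, and Section A.3 performs the moves without knowing the support.

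### A.1 Decorrelating or splitting a graph of subspaces

**Lemma 7.** *Consider a bipartite multigraph with $1\le m\le d^2$ edges in which each vertex $u$ carries a subspace $Z_u\subseteq\mathbb R^N$ of dimension at most $D_0$, where $D_0\ge1$. Let $\alpha\in(0,1)$, $R\ge1$ and $t\in\mathbb N$. In time polynomial in $(d,N,t)$ one can compute a subspace $W$, vertex partitions $\mathcal P_1,\dots,\mathcal P_L$, and a coloring of the edges by $\{0,\dots,L\}$, with the following properties.*

*(a) If the edge $uv$ has color $0$, then for all $f\in Z_u$ and $f'\in Z_v$,*

$$
|\langle f,f'\rangle|\le\big(\alpha\|f\|+\|\Pi_Wf\|\big)\|f'\|.
\tag{2}
$$

*(b) Every edge of color $j\ge1$ lies inside a cell of $\mathcal P_j$. Each such cell contains at most $m/R$ edges of color $j$.*

*(c) $L\lesssim d^{2/t}\log d$ and $\dim W\lesssim\alpha^{-8t}D_0^{4t+1}R^2d^{4/t}\log d$.*

*Proof.* Set

$$
\kappa=(2d^2)^{-1/(2t)},\qquad D=\big\lceil128R^2\kappa^{-2}\alpha^{-8t}D_0^{4t+1}\big\rceil .
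$$

For a nonempty edge set $F$, let $p_F(u)=\deg_F(u)/(2|F|)$. We color the edges in passes.

**Step 1: Principal components.** Let $E$ be the set of uncolored edges at the start of a pass. Let $W'$ be spanned by the top $D$ eigenvectors of $\sum_up_E(u)\Pi_{Z_u}$, with $W'=\mathbb R^N$ if $D\ge N$. Define

$$
X_u=(I-\Pi_{W'})\Pi_{Z_u}(I-\Pi_{W'}),\qquad
k(u,v)=\operatorname{tr}(X_uX_v)=\|\Pi_{Z_u}(I-\Pi_{W'})\Pi_{Z_v}\|_{\rm Frob}^2 .
$$

Then $0\le k\le D_0$. The matrix $\sum_up_E(u)\Pi_{Z_u}$ has trace at most $D_0$, so $\|\sum_vp_E(v)X_v\|_{\rm op}\le D_0/D$.

Give color $0$ to each edge of $E$ with $k(u,v)\le\alpha^2$. Such an edge satisfies (2) for every $W\supseteq W'$, as one sees by splitting $f$ along $W'$ and its orthogonal complement.

*Claim.* Suppose $F\subseteq E$ has $|F|\ge|E|/2$, and $k>\alpha^2$ on every edge of $F$. Then there is a set $Y$ of non-isolated vertices of $F$ such that

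$$
0<p_F(Y)\le1/R,\qquad \mathbb P_{uv\in F}(u,v\in Y)\ge\tfrac{\kappa^2}{16}\,p_F(Y),
\tag{3}
$$

where $uv$ is a uniformly random edge. Steps 2 and 3 prove the claim.

**Step 2: A random walk stays concentrated.** Write $p=p_F$, and note that $p\le2p_E$. Let $M$ be the transition matrix of the random walk on $F$. Norms and inner products in Steps 2 and 3 are those of $L^2(p)$, on which $M$ is a self-adjoint contraction. For every $u$,

$$
\|k(u,\cdot)\|^2\le D_0\sum_vp(v)\operatorname{tr}(X_uX_v)\le2D_0^3/D.
\tag{4}
$$

View $X$ as a matrix-valued function on the vertices. It satisfies $\|X\|^2\le D_0$ and $\langle X,MX\rangle\ge\alpha^2$. Jensen's inequality for the spectral measure of $X$ gives

$$
\sum_up(u)\sum_vM^{2t}(u,v)k(u,v)=\langle X,M^{2t}X\rangle\ge\frac{\langle X,MX\rangle^{2t}}{\|X\|^{4t-2}}\ge\alpha^{4t}D_0^{1-2t}.
$$

Choose a vertex $u_0$ of $F$ whose inner sum is at least this large. Let $g_j(v)=M^j(u_0,v)/p(v)$, so that $g_{j+1}=Mg_j$. By Cauchy–Schwarz, (4) and the choice of $D$,

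$$
\|g_{2t}\|^2\ge\frac{\alpha^{8t}D}{2D_0^{4t+1}}\ge\frac{64R^2}{\kappa^2}.
$$

Also $\|g_0\|^2=1/p(u_0)\le2d^2$ and $\|g_{2t}\|\ge1$. Hence some $j<2t$ has $\|g_{j+1}\|^2\ge\kappa\|g_j\|^2$. Put $g=g_j+g_{j+1}$. The functions $g_j$ are nonnegative and their norms do not increase with $j$, so

$$
p[g]=2,\qquad \|g\|^2\ge\frac{64R^2}{\kappa^2},\qquad
\langle g,Mg\rangle\ge2\|g_{j+1}\|^2\ge\frac\kappa2\|g\|^2 .
$$

**Step 3: A level set.** For a random edge $uv$ we have $\mathbb E\max(g(u),g(v))^2\le2\|g\|^2$. Cauchy–Schwarz then gives

$$
\mathbb E\min(g(u),g(v))^2\ge\frac{\langle g,Mg\rangle^2}{2\|g\|^2}\ge\frac{\kappa^2}8\|g\|^2 .
$$

Let $Y_\tau=\{g^2>\tau\}$ and $\tau_0=4R^2$, so that $\tau_0\le\kappa^2\|g\|^2/16$. Then

$$
\int_{\tau_0}^\infty\mathbb P(u,v\in Y_\tau)\,d\tau\ \ge\ \frac{\kappa^2}{16}\|g\|^2\ \ge\ \frac{\kappa^2}{16}\int_{\tau_0}^\infty p(Y_\tau)\,d\tau .
$$

So some nonempty $Y_\tau$ with $\tau\ge\tau_0$ satisfies the second part of (3). Markov's inequality gives $p(Y_\tau)\le2/\sqrt{\tau_0}=1/R$. This proves the claim. The set can be found by trying every $u_0$, every $j$ and every level set.

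**Step 4: Completing the passes.** In pass $j$, let $F$ start as the set of edges still uncolored after Step 1. While $|F|\ge|E|/2$, find $Y$ as in (3) and make it a cell of $\mathcal P_j$. Give color $j$ to the edges of $F$ inside $Y$, and delete from $F$ every edge that touches $Y$. The chosen sets are disjoint, and the remaining vertices become singleton cells.

A cell receives at most $|F|p_F(Y)\le m/R$ edges, which proves (b).

At most $2|F|p_F(Y)$ edges touch $Y$, so by (3) at least a $\kappa^2/32$ fraction of the deleted edges are colored. When the pass ends, at least half of $E$ has been colored $0$ or deleted. Each pass therefore colors at least a $\kappa^2/64$ fraction of $E$, and $L\lesssim\kappa^{-2}\log d$ passes color every edge. Let $W$ be the sum of the subspaces $W'$ over all passes. This gives (a), and (c) follows from $\dim W\le LD$ and $\kappa^{-2}\le2d^{2/t}$. ∎

### A.2 Removing the cancellation

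Let $q=2^s$ and $\alpha=1/(4q)$. Fix $h=\sum_ih_i$, scaled so that $\max_i\|h_i\|=1$. (If all $h_i$ vanish there is nothing to prove.) We maintain vectors $f_S$, indexed by the nonempty sets $S\subseteq[s]$, whose sum is $h$. Initially $f_{\{i\}}=h_i$, and all other $f_S$ are zero.

A *move* for an ordered pair $(S,S')$ with $S'\not\subseteq S$ uses a subspace $W$ for which (2) holds with $f=f_S$ and $f'=f_{S'}$. It subtracts $\Pi_Wf_S$ from $f_S$ and adds that vector to $f_{S\cup S'}$. A *round* makes one move for each such pair, in a fixed order.

**Lemma 8.** *There is an integer $H\le c\log(1/\delta)$, depending only on $(s,\delta)$, with the following property. However the subspaces are chosen, after some number of rounds between $0$ and $H$ we have $\max_S\|f_S\|\le2\max(\|h\|,\delta)$.*

*Proof.* Consider a round that starts with $F:=\max_S\|f_S\|>2\max(\|h\|,\delta)$. Let $\Delta$ be the sum of the norms of the vectors transferred during this round.

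**Step 1: The round transfers a constant fraction of $F$.** Take $S$ with $\|f_S\|=F$. Then

$$
\sum_{S'\ne S}\langle f_S,f_{S'}\rangle=\langle f_S,h\rangle-F^2\le-F^2/2 .
$$

So there are distinct $S,S'$ with $|\langle f_S,f_{S'}\rangle|\ge F^2/(2q)$. After swapping their names if needed, $S'\not\subseteq S$.

Suppose that $\Delta<F/(20q)$. Each vector changes by at most $\Delta$ during the round. When the move for $(S,S')$ takes place, we therefore have

$$
|\langle f_S,f_{S'}\rangle|\ge F^2/(2q)-2F\Delta-\Delta^2>0.39F^2/q .
$$

On the other hand, (2) bounds the same quantity by $\alpha(F+\Delta)^2+\Delta(F+\Delta)<0.33F^2/q$. This contradiction shows that $\Delta\ge F/(20q)$.

**Step 2: A potential decreases.** Let $\Gamma=1000q^6$, $\beta_\ell=\Gamma^{3^{s-\ell}}$ and

$$
\Phi=\sum_S\beta_{|S|}\|f_S\|^2 .
$$

Suppose a move transfers a vector of norm $x$ from $S$ to $S''=S\cup S'$. Write $\beta=\beta_{|S''|}$, so that $\beta\ge\Gamma$ and $\beta_{|S|}\ge\beta^3$. By Pythagoras, $\|f_S\|^2$ falls by exactly $x^2$. The change in $\Phi$ is therefore at most

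$$
-\beta^3x^2+\beta\big(2x\|f_{S''}\|+x^2\big)\le-(\beta^3-\beta^2-\beta)x^2+\|f_{S''}\|^2\le-\Gamma x^2+\|f_{S''}\|^2 .
$$

A round has at most $q^2$ moves, so $\sum x^2\ge\Delta^2/q^2$. Throughout the round, $\|f_{S''}\|\le F+\Delta\le21q\Delta$. Hence the round changes $\Phi$ by at most

$$
-1000q^4\Delta^2+441q^4\Delta^2\le-F^2\le-\Phi/(q\beta_1).
$$

Initially $\Phi\le q\beta_1$, and $\Phi>\delta^2$ for as long as the conclusion fails. Thus $H=\lceil q\beta_1\log(q\beta_1/\delta^2)\rceil$ suffices. ∎

### A.3 Performing the moves for all supports at once

**Step 1: Parameters.** Set $\rho_s=\varepsilon/4$. For $\ell=s,s-1,\dots,2$, define

$$
t_\ell=\lceil4q^2/\rho_\ell\rceil,\qquad R_\ell=d^{\rho_\ell},\qquad \rho_{\ell-1}=\frac{\rho_\ell}{4(4t_\ell+1)} .
$$

**Step 2: A procedure with advice.** A *candidate* is a pair $(i,j)\in[s]\times[d]$. It stands for the possibility that $h_i$ is a multiple of $a_j$. For every $S\ni i$, the candidate stores a subspace $Z_S(i,j)$. Initially $Z_{\{i\}}(i,j)=\operatorname{span}(a_j)$, and the other subspaces are $\{0\}$.

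For each ordered pair $(S,S')$ of incomparable sets, we also keep an edge set $E_{S,S'}$, initially $[d]^2$. Each candidate with $i\in S\cup S'$ keeps a *tag* for this pair, initially the empty string. The *vertex* of such a candidate is $(\text{left},Z_S(i,j))$ if $i\in S$, and $(\text{right},Z_{S'}(i,j))$ if $i\in S'\setminus S$.

Fix $i_0\in S$ and $i_1\in S'\setminus S$. Each tag value defines a bipartite multigraph. It has one edge for each $(j,j')\in E_{S,S'}$ such that the candidates $(i_0,j)$ and $(i_1,j')$ both carry that tag, and this edge joins their vertices.

The procedure runs $H$ rounds, and handles each pair $(S,S')$ with $S'\not\subseteq S$ as follows.

1. If $S\subset S'$, each candidate with $i\in S'$ takes $W=Z_{S'}(i,j)$.
2. If $S$ and $S'$ are incomparable, let $\ell=|S\cup S'|$. Apply Lemma 7, with parameters $(\alpha,R_\ell,t_\ell)$, to the graph of each tag. Then read a color $\chi$ from an *advice string*.
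   - If $\chi\ge1$, keep in $E_{S,S'}$ only the edges of color $\chi$. Each candidate appends to its tag the name of the cell that contains its vertex in the partition $\mathcal P_\chi$ of its own graph, or a dummy symbol if there is no such cell. Then repeat item 2.
   - If $\chi=0$, each candidate takes the subspace $W$ of its own graph, or $\{0\}$ if that graph is empty.
3. Using its own $W$, each candidate with $i\in S$ replaces $Z_S$ by $(I-\Pi_W)Z_S$. Each candidate with $i\in S\cup S'$ replaces $Z_{S\cup S'}$ by $Z_{S\cup S'}+W$.

An advice string is *admissible* if, over the whole run, it supplies at most $2/\rho_\ell$ nonzero colors to each incomparable pair whose union has size $\ell$. Let $\mathcal D$ contain every $Z_S(i,j)$ that is present initially or at the end of a round, under any admissible advice.

**Step 3: Correctness.** Let $h_i\in\operatorname{span}(a_{j_i})$, and call the candidates $(i,j_i)$ *true*. Consider the advice that always gives the color of the true edge $(j_{i_0},j_{i_1})$. By induction on the operations, three properties are preserved.

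- For each $S$, the true candidates with $i\in S$ store the same subspace $Z_S$.
- For each incomparable pair, the true candidates involved have the same tag.
- For each incomparable pair, the true edge remains in $E_{S,S'}$.

Indeed, by the first property, the vertex of each true candidate is an endpoint of the true edge. If that edge has a nonzero color, Lemma 7(b) places both endpoints in one cell, so all the true candidates append the same name. If its color is zero, they have equal tags and so take the same $W$. In item 1 they take the same $W$ by the first property.

By Lemma 7(b), each nonzero color divides the number of edges in the graph of the true tag by at least $R_\ell$. This number starts at $d^2$, never increases, and is always at least $1$. The advice is therefore admissible.

The common subspace $W$ satisfies (2) for all $f\in Z_S$ and $f'\in Z_{S'}$. In item 2 this is Lemma 7(a), and in item 1 it holds because $f'\in W$. So $W$ defines a move in the sense of Section A.2, and item 3 keeps $f_S\in Z_S$ for every $S$. Lemma 8 now gives part 2 of Theorem 1.

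**Step 4: Size and running time.** Call a factor *small* if it is at most $c\log^c(d/\delta)$.

We claim that $\dim Z_S\le d^{4\rho_\ell}$, up to a small factor, whenever $|S|\le\ell$. For $\ell=1$ the dimension is at most $1$. A set of size $\ell\ge2$ gains dimension at most $Hq^2$ times, and each gain comes from an incomparable pair of smaller sets. We run Lemma 7 with $D_0$ equal to the bound at level $\ell-1$. By Lemma 7(c), each gain is at most a small factor times

$$
d^{\,4\rho_{\ell-1}(4t_\ell+1)+2\rho_\ell+4/t_\ell}\le d^{4\rho_\ell}.
$$

This proves the claim, and $4\rho_s=\varepsilon$.

An admissible advice string is specified by listing, for each pair, the round and the value of each nonzero color. By Lemma 7(c), each entry has at most $d^{2/t_\ell}$ possibilities, up to a small factor. The number of admissible strings is thus at most a small factor times

$$
\prod_{(S,S')}d^{\,4/(\rho_\ell t_\ell)}\le d .
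$$

Each string contributes at most $(H+1)qsd$ subspaces. It calls Lemma 7 at most $d$ times, up to a small factor. Part 1 and the running time follow. ∎

## B Proof of Lemma 2: regression error

Condition on $z_1,\dots,z_N$. Let $f^\theta=(PV_\theta(z_n))_n=Aw(V_\theta)$ and $\xi^\theta=y^\theta-f^\theta$. Since $\|V_\theta\|_\infty\le b$, the vector $w(V_\theta)$ is supported on $\mathcal K$ and has $\ell_1$ norm at most $Bb$. The coordinates of $\xi^\theta$ are independent and centered.

**Step 1: Algorithm 1 fits as well as any sparse vector.** We show that, for every $y$ and every $s$-sparse $w$,

$$
\|y-\hat y\|_N^2\le\|y-Aw\|_N^2+\delta^2\big(\|y\|_N^2+\|w\|_1^2\big).
\tag{5}
$$

At a given iteration, let

$$
u=(I-\Pi_U)y,\qquad h=(I-\Pi_U)Aw,\qquad e=\|u\|_N^2-\|y-Aw\|_N^2 .
$$

Suppose $e>\delta^2\|w\|_1^2$. Since $\|u-h\|_N\le\|y-Aw\|_N$,

$$
2\langle u,h\rangle_N\ge e+\|h\|_N^2\ge\sqrt e\,\max(\|h\|_N,\delta\|w\|_1).
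$$

The vector $h$ is a sum of $s$ multiples of projected columns, each of norm at most $\|w\|_1$. Theorem 1 therefore gives

$$
\langle u,h\rangle_N\le2^{s+1}\max(\|h\|_N,\delta\|w\|_1)\max_{W\in\mathcal D}\|\Pi_Wu\|_N .
$$

So the chosen subspace has $\|\Pi_Wu\|_N^2\ge4^{-s-2}e$. The vector $\Pi_Uy+\Pi_Wu$ lies in $U+W$, so the next value of $e$ is at most $(1-4^{-s-2})e$. The quantity $e$ never increases and starts at no more than $\|y\|_N^2$. The choice of $k_*$ now proves (5).

**Step 2: Noise in one direction.** For a Euclidean unit vector $u\in\mathbb R^N$, let $G_u=\sup_{\theta\in\Theta}\langle u,\xi^\theta\rangle$, which is nonnegative. We claim that $\mathbb EG_u\lesssim b\iota^2$. By symmetrization it suffices to fix the data and bound

$$
\mathbb E\sup_\theta\sum_n\epsilon_nu_n\zeta_nV_\theta(x_n'),
$$

where the $\epsilon_n$ are independent random signs.

We use Maurey's sampling argument. Write $\theta$ as a convex combination of the vertices of $\Theta$ and sample $k$ of them. By Hoeffding's inequality and a union bound, some average $\theta^{(k)}$ of $k$ vertices satisfies

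$$
\max_{n,a}|Q_\theta(x_n',a)-Q_{\theta^{(k)}}(x_n',a)|\lesssim b\sqrt{\iota/k}.
$$

The same bound holds for $|V_\theta(x_n')-V_{\theta^{(k)}}(x_n')|$.

Telescope along $k=1,2,4,\dots$ until $k\ge N$. The increment from $k$ to $2k$ takes at most $(2d)^{3k}$ values, each with entries of size $O(b\sqrt{\iota/k})$. By the sub-Gaussian maximal inequality it contributes $O(b\iota)$. The initial term contributes $O(b\sqrt\iota)$, and so does the remainder, because $\|u\|_1\le\sqrt N$. There are $O(\iota)$ terms, which proves the claim.

**Step 3: Noise in a family of subspaces.** Changing one pair $(\zeta_n,x_n')$ changes $G_u$ by at most $4b|u_n|$. By McDiarmid's inequality, $G_u-\mathbb EG_u$ is sub-Gaussian with parameter $2b$.

Let $\mathcal U$ be a fixed finite family of subspaces of dimension at most $D$. The unit sphere of each has a $1/2$-net of size at most $5^D$. Also $\sup_\theta\|\Pi_U\xi^\theta\|$ is at most twice the maximum of $G_u$ over the net of $U$. Hence

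$$
\mathbb E\max_{U\in\mathcal U}\sup_{\theta\in\Theta}\|\Pi_U\xi^\theta\|_N^2\lesssim\frac{b^2(\iota^4+D+\log|\mathcal U|)}N .
\tag{6}
$$

**Step 4: The three routines.** In Algorithm 1, the family $\mathcal D$ is determined by $A$ and the current $U$. The response $y$ enters only through $k_*$ choices, each among at most $cd^2\iota^c$ options. Therefore the subspace $U^+=U+\operatorname{span}(a_j:j\in\mathcal K)$, with $U$ the final subspace, belongs to a family $\mathcal U$ that does not depend on $y$. This family has $\log|\mathcal U|\le c\iota^c$ and dimensions at most $cd^\varepsilon\iota^c$.

Since $\hat y^\theta-f^\theta\in U^+$, expanding (5) gives

$$
\|\hat y^\theta-f^\theta\|_N^2\le2\|\Pi_{U^+}\xi^\theta\|_N\,\|\hat y^\theta-f^\theta\|_N+5\delta^2B^2b^2 .
$$

Thus $\|\hat y^\theta-f^\theta\|_N^2\lesssim\|\Pi_{U^+}\xi^\theta\|_N^2+b^2/N^2$, and (6) proves part 1. Part 3 follows in the same way, with $\mathcal U$ the family of spans of at most $2s$ columns.

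For the constrained Lasso, $w(V_\theta)$ is feasible, so

$$
\|\hat y^\theta-f^\theta\|_N^2\le2\langle\xi^\theta,\hat y^\theta-f^\theta\rangle_N\le4Bb\max_j|\langle a_j,\xi^\theta\rangle_N| .
$$

Applying (6) to the spans of single columns proves part 2. ∎

## C Proofs of Theorems 3 and 4: reduction to regression

We use a standard inequality for martingale differences $X_t$ in $\mathbb R^d$:

$$
\mathbb E\Big\|\sum_tX_t\Big\|_\infty^2\lesssim\log(2d)\sum_t\mathbb E\|X_t\|_\infty^2 .
\tag{7}
$$

It follows from the 2-smoothness of $\ell_p$ with $p=2+\log d$ (Pinelis, 1994).

The event $|I_1|<N/4$ has probability at most $e^{-N/8}\lesssim\sigma\le\mathcal E(\pi)$, and on this event the error is at most $1/(1-\gamma)$. We condition on its complement. This leaves the law of the data unchanged and at most doubles $\mathcal R$. We may also assume $C(\pi)<\infty$. From now on, $|I_t|\ge N/8$ for all $t\le2T+1$, and $T\ge N/32$.

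**Step 1: The Lagrangian.** For a policy $\pi'$ and $\nu\in\mathbb R^d$, define

$$
\mathcal L(\theta,\pi',\nu)=(1-\gamma)\,\xi_0[Q_\theta^{\pi'}]+\big\langle\nu,\ e_1+\gamma w(Q^{\pi'}_\theta)-\theta\big\rangle,
\qquad \mathcal L^*(\theta,\nu)=\mathcal L(\theta,\pi_\theta,\nu).
$$

If $\nu=m[\phi]$ for a measure $m$, then the inner product equals $m[r+\gamma PQ_\theta^{\pi'}-Q_\theta]$. We use four facts.

- **(L1)** $\mathcal L$ is affine in each argument. For $\theta\in\Theta$, it is $3Bb$-Lipschitz in $\nu$ with respect to $\|\cdot\|_\infty$.
- **(L2)** $\mathcal L(\theta^{\pi'},\pi',\nu)=(1-\gamma)v^{\pi'}$ for every $\nu$, by the Bellman equation.
- **(L3)** $\mathcal L(\theta,\pi,\mu^\pi[\phi])=(1-\gamma)v^\pi$ for every $\theta$, by the flow equation for $\mu^\pi$.
- **(L4)** If $\pi_\theta$ is greedy and $m\ge0$, then $\mathcal L^*(\theta,m[\phi])\ge\mathcal L(\theta,\pi',m[\phi])$ for every $\pi'$.

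Let $\mu_t$ be the uniform distribution on $I_t$. A function of $z$ is viewed as a function of the index $n$ through $z_n$. Define

$$
\nu_t=\mu_t[\omega_t\phi],\qquad
\bar{\mathcal L}=\frac1T\sum_{t\le T}\mathcal L^*(\theta_t,\nu_t),\qquad
\hat\Omega=\frac1T\sum_{t\le T}\mu_t[\omega_t^2],\qquad \Omega=\mathbb E\hat\Omega .
$$

The quantity $\Omega$ is finite because the probability space is finite.

Let $\mathcal F_t$ be generated by all the $z_n$, the coins, the next states with indices outside $I_t$, and the algorithm's draws before time $t$. Then $\theta_t$ and $\omega_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the index $n_t$ has law $\mu_t$, and $x'_{n_t}$ is a fresh draw from $P(\cdot|z_{n_t})$. Hence $G_t=\mathbb E[g_t|\mathcal F_t]$ is the gradient of the affine map $\theta\mapsto\mathcal L(\theta,\pi_t,\nu_t)$.

For an $\mathcal F_t$-measurable function $f$ of the index, $(\mu_\tau[f])_{\tau\ge t}$ is a martingale, with increments $(\mu_\tau[f]-f(n_\tau))/|I_{\tau+1}|$. We draw two consequences. First, Jensen's inequality gives $\mathbb E\mu_\tau[\bar\omega^2]\le\Omega$ for $\tau>T$. Second, (7) gives, for $t\le\tau\le2T+1$,

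$$
\mathbb E\big\|\mu_\tau[\omega_t\phi]-\mu_t[\omega_t\phi]\big\|_\infty^2\lesssim\frac{\log(2d)}N\,\mathbb E\mu_t[\omega_t^2].
\tag{8}
$$

**Step 2: Regret of the parameter updates.** The first phase consists of the times $t\le T$, and the second of the times $T<t\le2T$. In either phase, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006) gives, for all $\theta\in\Theta$,

$$
\sum_t\langle g_t,\theta_t-\theta\rangle\le\frac{b^2\log(2d)}\eta+\frac\eta2\sum_t\|g_t\|_\infty^2 .
$$

It follows that in phase $i\in\{1,2\}$, simultaneously for all $\theta\in\Theta$,

$$
\frac1T\sum_t\big[\mathcal L^*(\theta_t,\nu_t)-\mathcal L(\theta,\pi_t,\nu_t)\big]=\frac1T\sum_t\langle G_t,\theta_t-\theta\rangle\le J_i,
\tag{9}
$$

where

$$
TJ_i=\frac{b^2\log(2d)}\eta+\frac\eta2\sum_t\|g_t\|_\infty^2+\Big|\sum_t\langle G_t-g_t,\theta_t\rangle\Big|+b\Big\|\sum_t(G_t-g_t)\Big\|_\infty .
$$

We have $\|g_t\|_\infty^2\le2+8\omega_t(n_t)^2$ and $\eta=\lambda/32$. Together with (7), this gives

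$$
\mathbb EJ_i\le\frac{\lambda\Omega}8+O\Big(\lambda+\frac{\sigma^2}\lambda+\sigma\sqrt{1+\Omega}\Big).
\tag{10}
$$

**Step 3: The weights compete with the density ratio.** Let $\omega^\circ=\mu^\pi/\mu$. For $t\le T$, let

$$
\Delta_t=r+\gamma PV_{\theta_t}-Q_{\theta_t},\qquad u_t(n)=\gamma\big(\hat y_n^{\theta_t}-PV_{\theta_t}(z_n)\big).
$$

Then $\omega_t=[\Delta_t+u_t]_+/\lambda$. At every index we therefore have $\omega_t(\Delta_t+u_t)=\lambda\omega_t^2$ and $\omega^\circ(\Delta_t+u_t)\le\lambda\omega^\circ\omega_t$. It follows that

$$
(\omega_t-\omega^\circ)\Delta_t\ \ge\ \lambda\omega_t^2-\lambda\omega^\circ\omega_t-(\omega_t+\omega^\circ)|u_t|\ \ge\ \frac\lambda2\omega_t^2-2\lambda(\omega^\circ)^2-\frac2\lambda u_t^2 .
$$

The mean of the left side under $\mu_t$ is $\mathcal L^*(\theta_t,\nu_t)-\mathcal L^*(\theta_t,\mu_t[\omega^\circ\phi])$. Moreover, $\mathcal L^*(\theta_t,\mu^\pi[\phi])\ge(1-\gamma)v^\pi$. This follows from (L3) when evaluating, and from (L3) and (L4) when optimizing. Using (L1) and averaging over $t$, we obtain

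$$
\bar{\mathcal L}\ge(1-\gamma)v^\pi+\frac\lambda2\hat\Omega-X,
\tag{11}
$$

where

$$
X=\frac1T\sum_{t\le T}\Big(2\lambda\,\mu_t[(\omega^\circ)^2]+\frac2\lambda\mu_t[u_t^2]+3Bb\,\big\|\mu_t[\omega^\circ\phi]-\mu^\pi[\phi]\big\|_\infty\Big).
$$

The set $I_t$ is independent of the data, so $\mu_t$ averages at least $N/8$ independent draws from $\mu$. Thus $\mathbb E\mu_t[(\omega^\circ)^2]=C(\pi)$, and (7) bounds the expectation of the last term by $O(\sigma\sqrt{C(\pi)})$. Also $\mu_t[u_t^2]\le8\|u_t\|_N^2$. Consequently

$$
\mathbb EX\lesssim\mathcal E(\pi).
\tag{12}
$$

Below we absorb square roots with the inequality

$$
c_0\,\sigma\sqrt{1+\Omega}\le\frac{\lambda(1+\Omega)}8+\frac{2c_0^2\sigma^2}\lambda\qquad(c_0>0),
\tag{13}
$$

and we use $\lambda\le\mathcal E(\pi)$.

**Step 4: Proof of Theorem 3.** Here $\pi_t=\pi$. Taking $\theta=\theta^\pi$ in (9) and using (L2) gives $\bar{\mathcal L}\le(1-\gamma)v^\pi+J_1$. Together with (11), this shows that

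$$
\frac\lambda2\hat\Omega\le X+J_1,\qquad |\bar{\mathcal L}-(1-\gamma)v^\pi|\le X+J_1 .
$$

The first inequality, combined with (10), (12) and (13), gives $\lambda\Omega\lesssim\mathcal E(\pi)$. It then follows from the same three bounds that $\mathbb E[X+J_1]\lesssim\mathcal E(\pi)$.

The $t$th summand in the definition of $\hat v$ has conditional mean $\mathcal L^*(\theta_t,\nu_t)$ and absolute value at most $b(1+3\omega_t(n_t))$. Therefore

$$
\mathbb E\,|(1-\gamma)\hat v-\bar{\mathcal L}|\lesssim\sigma\sqrt{1+\Omega}\lesssim\mathcal E(\pi).
$$

The triangle inequality completes the proof. ∎

**Step 5: Proof of Theorem 4.** Let $\bar\nu=\mu_{T+1}[\bar\omega\phi]$, and define

$$
Y_1=3Bb\,\Big\|\bar\nu-\frac1T\sum_{t\le T}\nu_t\Big\|_\infty,\qquad
Y_2=\frac{3Bb}T\sum_{t=T+1}^{2T}\|\nu_t-\bar\nu\|_\infty .
$$

By (8), the triangle inequality and Jensen's inequality, $\mathbb EY_1+\mathbb EY_2\lesssim\sigma\sqrt\Omega$.

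In the first phase, (L1), (L4) and (9) show that for every $\theta\in\Theta$,

$$
\mathcal L^*(\theta,\bar\nu)\ \ge\ \frac1T\sum_{t\le T}\mathcal L(\theta,\pi_t,\nu_t)-Y_1\ \ge\ \bar{\mathcal L}-J_1-Y_1 .
\tag{14}
$$

In the second phase we apply (9) at $\theta=\theta^{\hat\pi}$. This is allowed because (9) holds for all $\theta\in\Theta$ at once. With all sums taken over $T<t\le2T$,

$$
\begin{aligned}
(1-\gamma)v^{\hat\pi}
&=\frac1T\sum_t\mathcal L(\theta^{\hat\pi},\pi_t,\bar\nu) &&\text{by (L2) and (L1)}\\
&\ge\frac1T\sum_t\mathcal L^*(\theta_t,\nu_t)-J_2-Y_2 &&\text{by (L1) and (9)}\\
&\ge\frac1T\sum_t\mathcal L^*(\theta_t,\bar\nu)-J_2-2Y_2 &&\text{by (L1)}\\
&\ge(1-\gamma)v^\pi+\frac\lambda2\hat\Omega-X-J_1-J_2-Y_1-2Y_2 &&\text{by (14) and (11).}
\end{aligned}
$$

Taking expectations and using (10) and (12),

$$
(1-\gamma)\big(v^\pi-\mathbb Ev^{\hat\pi}\big)\le-\frac{\lambda\Omega}4+O\big(\mathcal E(\pi)+\sigma\sqrt{1+\Omega}\big).
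$$

By (13), the right side is at most $O(\mathcal E(\pi))$. ∎

## D Proof of Proposition 6: minimax lower bound

Take three states $x_0,x_+,x_-$ and two actions. The initial state is $x_0$, and $x_\pm$ are absorbing. The reward is $1$ at $x_+$ and $0$ elsewhere. The features are the indicators of $x_+$, $x_-$, $(x_0,1)$ and $(x_0,2)$.

Let $\Delta=\frac18\sqrt{C/N}$. In instance $i\in\{1,2\}$, action $i$ moves from $x_0$ to $x_+$ with probability $\frac12+\Delta$, and the other action does so with probability $\frac12-\Delta$. Otherwise the next state is $x_-$. Assumption 1 holds with $s=d=B=4$.

Let $\mu$ give mass $1/C$ to each pair $(x_0,a)$ and spread the rest equally, so that each other pair has mass at least $1/8$. Every occupancy measure puts total mass $1/2$ on $x_0$. Hence $C(\pi)\le C/4+8/4\le C$ for every $\pi$.

The Kullback–Leibler divergence between the laws of the two datasets is at most $N\cdot(2/C)\cdot16\Delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the two instances, the returned policy therefore takes the wrong action at $x_0$ with expected probability at least $1/4$. The wrong action loses $2\Delta$, so the expected suboptimality is at least $\Delta/2$.

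For evaluation, the policy that always takes action $1$ has values that differ by $2\Delta$ between the two instances. Le Cam's two-point bound again gives expected error at least $\Delta/2$. ∎
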